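\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[The extremogram and the extremal index]{Bounding the Extremal Index Sharply Via the Extremogram}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
The extremogram is meant to describe the size of clusters of extremes. We determine how it does so for time series with a log-Gaussian (Brown--Resnick) tail process, which play the part of Gaussian series in extreme value theory. If $\rho$ is the extremogram and $\theta$ the extremal index, then
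\[
\exp\Big\{\int_1^\infty\log\Big(\sum_{h\in\Z}\rho(h)^{2a^2}\Big)\frac{da}{a^2}\Big\}\ \le\ \frac1\theta\ \le\ \sum_{h\in\Z}\rho(h).
\]
The left inequality is new and needs no regularity of $\rho$. For monotone extremograms it is essentially an equality on the logarithmic scale. It follows that $\theta>0$ forces $\rho\in\ell^p$ for every $p>2$, and that $2$ is optimal. It also follows that Pickands' constants satisfy $H_\kappa^\kappa/\kappa\to e^3/2$ as $\kappa\to0$. The proof rests on an entropy inequality for exponential tilts of strongly log-concave measures.

\section{Introduction}

Extreme returns, floods and heat waves come in clusters, and the size of a cluster often matters more than its peak. Two quantities are commonly used to describe clustering in a strictly stationary series $(X_t)$. One is the {\em extremogram} of Davis and Mikosch \cite{DM},
\[
\rho(h)=\lim_{x\to\infty}P(|X_h|>x\mid |X_0|>x),\qquad h\in\Z .
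\]
It involves only pairs of observations, and Davis, Mikosch and Cribben \cite{DMC} use the stationary bootstrap to attach confidence bands to its estimate. The other is the {\em extremal index} $\theta$, the reciprocal of the mean cluster size. In terms of the return times extremogram of \cite{DMC},
\[
r(h)=\lim_{x\to\infty}P(|X_1|\le x,\ldots,|X_{h-1}|\le x,\ |X_h|>x\mid |X_0|>x),\qquad h\ge1,
\]
we take as its definition
\begin{equation}\label{theta}
\theta=1-\sum_{h\ge1}r(h).
\end{equation}
This agrees with the classical extremal index for max-stable sequences, and for other sequences under the usual mixing and anticlustering conditions \cite{BS}.

In \cite{DMC} the extremogram is proposed as a quantitative description of the size and persistence of clusters, and it is found to decay slowly for equity indices. What does a slowly decaying extremogram imply about $\theta$? The second moment method gives $1/\theta\le\sum_h\rho(h)$ for every regularly varying series. In the other direction, slow decay implies nothing in general (Section~\ref{sec:flat}). As with the autocorrelation function, the question belongs to the class in which pairs determine everything. For extremes this is the class of series with a log-Gaussian tail process. Within it $\theta$ is a function of $\rho$, but three difficulties have kept that function out of reach:
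\begin{enumerate}
\item[(i)] $\theta$ is the Gaussian measure of an infinite-dimensional polyhedron, and closed forms are known only in special cases.
\item[(ii)] The second moment bound can be infinite when $\theta>0$.
\item[(iii)] Comparison with simpler Gaussian processes needs a regular decay of $\rho$. Extremograms need not be monotone: the intraday example in \cite{DMC} has spikes at lags of one and two trading days.
\end{enumerate}

The aim of this paper is to overcome these difficulties. Theorem~\ref{thm:1} bounds $1/\theta$ from below by a geometric mean of power sums of the extremogram, with no assumption on its shape. Theorem~\ref{thm:2} reverses the bound, up to factors arbitrarily close to one, for all monotone extremograms. A simple consequence is
\[
\|\rho\|_3\le 1/\theta\le\|\rho\|_1 .
\]

Earlier work has mostly concerned the opposite direction. Kabluchko, Schlather and de Haan \cite{KSH} gave a sufficient condition for $\theta>0$. Representations and lower bounds for $\theta$ are in \cite{DY,DEH,DH}. The closest general result known to us is due to Arano, Isono and Marrakchi \cite{AIM}, in the language of nonsingular Gaussian actions. In our notation it says that $\theta>0$ implies $\rho\in\ell^p$ for $p>4$. We obtain the optimal exponent $2$, together with the size of $\theta$. For logarithmic variograms the exponent $2$ corresponds to Kahane's threshold for multiplicative chaos \cite{Ka}. For fractional Brownian motion, Shao \cite{Sh} and Harper \cite{Ha} bounded Pickands' constant for small parameter values, and their bounds leave an exponentially large gap. Corollary~\ref{cor:pick} identifies the exponential rate.

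Several ingredients of the proofs come from elsewhere. We interpolate between the $\ell^1$ and $\ell^\infty$ norms of a cluster; the intermediate quantities are the cluster constants of \cite{BMW}. We use F\"ollmer's drift \cite{Fo} in the manner of Lehec \cite{Le}, and the information formula of \cite{KZZ}. The key step, Lemma~\ref{lem:key}, appears to be new. Its purely Gaussian case is related to Chen's convexity theorem \cite{Ch}, and pairwise bounds for the entropy of a mixture are in \cite{KT}. The proof of Theorem~\ref{thm:2} is a comparison with Derrida's generalized random energy model \cite{De}.

Section~\ref{sec:lg} introduces log-Gaussian tail processes, and Section~\ref{sec:main} states the results. Section~\ref{sec:ex} gives examples showing that they cannot be improved. Section~\ref{sec:ext} treats continuous time and other index sets. The proofs of the two theorems are in the Appendix.

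\section{A Short Interlude on Log-Gaussian Tail Processes}\label{sec:lg}

Let $(X_t)$ be regularly varying with index $\alpha$. Given $|X_0|>x$, the sequence $(X_t/x)$ converges in distribution as $x\to\infty$ to the tail process $(|Y_0|\Theta_t)$. Here $|Y_0|^{-\alpha}$ is uniform on $(0,1)$ and independent of $(\Theta_t)$; see \cite{BS}. We call the tail process {\em log-Gaussian} if $(|\Theta_t|^\alpha)$ is distributed as
\[
L_t=\exp\{W_t-\gamma(t)/2\},\qquad t\in\Z,
\]
where $W$ is a centered Gaussian process with $W_0=0$ and $\var(W_t-W_s)=\gamma(t-s)$. Every variogram $\gamma$ arises in this way, from a Brown--Resnick max-stable sequence \cite{BR,KSH}. The extremogram is
\begin{equation}\label{rho}
\rho(h)=E\min(1,L_h)=2\big(1-\Phi(\sqrt{\gamma(h)}/2)\big),
\end{equation}
with $\Phi$ the standard normal distribution function. So $\rho$ and $\gamma$ determine each other, and for every $\varepsilon>0$ there is $c_\varepsilon>0$ with
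\begin{equation}\label{mills}
c_\varepsilon\, e^{-(1+\varepsilon)\gamma(h)/8}\le\rho(h)\le e^{-\gamma(h)/8}.
\end{equation}

Weighting by $L_t$ shifts the mean of $W_s$ by ${\rm cov}(W_s,W_t)$. This gives the time change formula
\begin{equation}\label{tc}
E[L_t\,H(L)]=E\,H(L_{\,\cdot\,-t})
\end{equation}
for measurable $H\ge0$ that are invariant under multiplication of $L$ by positive constants.

For a finite set $B$ put $\theta_B=E\max_{t\in B}L_t$, and write $\theta_n$ when $B=\{1,\ldots,n\}$. By \eqref{tc}, $\theta_B$ is unchanged by translations of $B$. Hence
\[
\theta_{n+1}-\theta_n=E\Big(1-\max_{1\le t\le n}L_t\Big)_+=1-\sum_{h=1}^n r(h),
\]
and $\theta_n/n\to\theta$. If $\gamma(h)>0$ for all $h\ne0$, there are no ties, and \eqref{tc} gives
\begin{equation}\label{thetaB}
\theta_B=\sum_{t\in B}P\big(L_{s-t}<1\text{ for all }s\in B\setminus\{t\}\big).
\end{equation}
Therefore
\begin{equation}\label{K}
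\theta=P(L_t<1\text{ for all }t\ne0)\qquad\text{and}\qquad\theta\le\theta_B/|B| .
\end{equation}
If $\gamma(h)=0$ for some $h\neq0$, then $L$ is periodic, $\theta=0$, and \eqref{K} still holds.

\section{The Extremal Index and the Extremogram}\label{sec:main}

\subsection{Main results}
For a variogram $\gamma$ define, with values in $[0,\infty]$,
\[
F(u)=\log\sum_{h\in\Z}e^{-u\gamma(h)/4},\qquad I(\gamma)=\int_1^\infty F(a^2)\,\frac{da}{a^2}.
\]
The weight $a^{-2}da$ has total mass one. Note that $I(\gamma)$ depends only on the values taken by the extremogram, counted with multiplicity, and not on the lags at which they are taken.

\begin{theorem}\label{thm:1}
For every regularly varying sequence with a log-Gaussian tail process,
\begin{equation}\label{main}
e^{I(\gamma)}\le \frac1\theta\le\sum_{h\in\Z}\rho(h).
\end{equation}
\end{theorem}

The right inequality is the known second moment bound. The left one, combined with \eqref{mills}, gives the inequality in the abstract. It remains valid if the sum defining $F$ is restricted to finitely many lags. So lower confidence limits for $\rho(1),\ldots,\rho(h)$ translate into an upper confidence limit for $\theta$.

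The next result shows that $I(\gamma)$ is the right functional.

\begin{theorem}\label{thm:2}
For every $\varepsilon\in(0,1)$ there is a finite constant $C_\varepsilon$, depending only on $\varepsilon$, such that
\[
I(\gamma)\le\log\frac1\theta\le(1+\varepsilon)\,I\big((1-\varepsilon)\gamma\big)+C_\varepsilon
\]
whenever $\rho$ is non-increasing on $\{0,1,2,\ldots\}$.
\end{theorem}

To this accuracy, then, a monotone extremogram gives the smallest mean cluster size among all extremograms with the same values.

\subsection{Long memory in the extremes}
The case $\theta=0$ is that of infinite clusters. Let $p^*=\inf\{p>0:\rho\in\ell^p\}$, with $\inf\emptyset=\infty$.

\begin{corollary}\label{cor:p}
For a log-Gaussian tail process the following hold.
\begin{enumerate}
\item $\|\rho\|_p^{\,p-2}\le1/\theta$ for all $p>2$.
\item If $p^*<1$ then $\theta>0$. If $p^*>2$ then $\theta=0$.
\item If $\rho$ is non-increasing on $\{0,1,2,\ldots\}$ and $p^*<2$, then $\theta>0$.
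\item For every value of $p^*$ in $[1,2)$, both $\theta>0$ and $\theta=0$ occur.
\end{enumerate}
\end{corollary}

\begin{proof}
Integration gives, for $x,y\ge0$,
\begin{equation}\label{int}
\int_1^\infty(x^2-a^2y^2)_+\,\frac{da}{a^2}=(x-y)_+^2 .
\end{equation}
Let $\lambda=p/2$, and let $\mu_h$ be proportional to $e^{-\lambda\gamma(h)/4}$ on a finite set $B$. Put $x^2=\Ent(\mu):=-\sum\mu_h\log\mu_h$ and $y^2=\sum\mu_h\gamma(h)/4$. By Jensen's inequality and $F\ge 0$, we have $F(a^2)\ge(x^2-a^2y^2)_+$. Hence
\[
I(\gamma)\ge(x-y)_+^2\ge(1-1/\lambda)(x^2-\lambda y^2)=(1-2/p)\log\sum_{h\in B}e^{-p\gamma(h)/8}.
\]
Now \eqref{mills} and Theorem~\ref{thm:1} give (1) and (2). If $p^*<2$, then \eqref{mills} gives $F(1-\varepsilon)<\infty$ for some $\varepsilon>0$, and (3) follows from Theorem~\ref{thm:2}. Part (4) is proved in Sections~\ref{sec:power} and \ref{sec:spikes}.
\end{proof}

\section{Examples}\label{sec:ex}

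\subsection{Power law decay}\label{sec:power}
The variogram $\gamma(h)=8\nu\log(1+|h|)$, $\nu>0$, has extremogram $\rho(h)=|h|^{-\nu+o(1)}$ and $p^*=1/\nu$. The extremal index is positive for $\nu>1/2$ and zero for $\nu<1/2$. In particular, the constant $1/4$ in the definition of $F$ cannot be replaced by a smaller one.

\subsection{Seasonal spikes}\label{sec:spikes}
Spikes at sparse lags can produce infinite clusters although $\rho$ is almost summable. Let $b_k=8\log(k+1)$, $a_k=b_k+b_{k+1}/(k+1)$, and
\[
\gamma(h)=\sum_{k\ge1}a_kD_k(h),\qquad D_k(h)=\frac{{\rm dist}(h,(k+1)!\,\Z)}{k!}.
\]
The distance on a circle is a variogram, as one sees by integrating white noise over a moving half circle. So $\gamma$ is a variogram. It is subadditive, and $\gamma(k!)=8\log k+O(1)$.

Let $h_k$ be a residue of $h$ modulo $k!$ of least absolute value, and put $x_k=(h_{k+1}-h_k)/k!\in\Z$. Then $h=\sum_kx_k\,k!$ and $|x_k|\le D_k(h)+D_{k-1}(h)/k$, with $D_0=0$. Thus $\gamma(h)\ge\sum_kb_k|x_k|$, and for $p>1$,
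\[
\sum_h e^{-p\gamma(h)/8}\le\prod_{k\ge1}\Big(1+\frac2{(k+1)^p-1}\Big)<\infty .
\]
On the other hand, $\sum_k\rho(k!)=\infty$ by \eqref{rho}. Hence $p^*=1$.

Let $B$ consist of the $2^n$ sums $\sum_{k\le n}e_k\,k!$ with $e_k\in\{0,1\}$. By subadditivity, the variogram on $B$ is at most that of $\sum_ke_k\sqrt{\gamma(k!)}\,N_k$, where the $N_k$ are iid standard normal. Lemma~\ref{lem:comp} below and \eqref{K} give
\[
\theta\le2^{-n}\theta_B\le\prod_{k\le n}\big(1-\rho(k!)/2\big)\to0 .
\]
For $p\ge1$, the variogram $\gamma/p$ has $p^*=p$, and $\theta=0$ by the same argument.

\subsection{Flat clusters}\label{sec:flat}
Some assumption on the tail process is needed. Take a moving maximum whose clusters are constant runs of random length $\Lambda$ with finite mean. Then $\rho(h)=E(\Lambda-|h|)_+/E\Lambda$, which may tend to zero arbitrarily slowly, while $\theta=1-\rho(1)>0$.

\section{Further Extensions}\label{sec:ext}

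\subsection{Continuous time and Pickands' constants}
Let $B_\kappa$ be fractional Brownian motion with variance $|t|^\kappa$, $0<\kappa\le2$. Pickands' constant, which governs the extremes of stationary Gaussian processes, is
\[
H_\kappa=\lim_{T\to\infty}T^{-1}E\sup_{0\le t\le T}\exp\{\sqrt2B_\kappa(t)-t^\kappa\}.
\]
Let $\theta(\delta)$ be the extremal index for $\gamma(h)=2|\delta h|^\kappa$. Clearly $\theta(\delta)/\delta\le H_\kappa$, and it is known that $\theta(\delta)/\delta\to H_\kappa$ as $\delta\to0$; see \cite{Pi,DY,DEH}.

\begin{corollary}\label{cor:pick}
For all $\kappa\in(0,2]$,
\[
H_\kappa\le\frac{(e^2/2)^{1/\kappa}}{2\,\Gamma(1+1/\kappa)},\qquad\text{and}\qquad\lim_{\kappa\to0}\frac{H_\kappa^{\,\kappa}}{\kappa}=\frac{e^3}2 .
\]
\end{corollary}

\begin{proof}
Put $J(a)=\int_\R e^{-a^2|t|^\kappa/2}dt=2\Gamma(1+1/\kappa)(2/a^2)^{1/\kappa}$. Comparing sum and integral gives $|\delta e^{F(a^2)}-J(a)|\le\delta$. Since $F\ge0$, also $\delta e^{F(a^2)}\ge J(a)/2$. Theorem~\ref{thm:1} and Fatou's lemma, as $\delta\to0$, give
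\[
-\log H_\kappa\ge\int_1^\infty\log J(a)\,\frac{da}{a^2}=\log\big(2\Gamma(1+1/\kappa)\big)+\frac{\log2-2}\kappa .
\]
This is the first claim. By Stirling's formula it implies $\limsup H_\kappa^\kappa/\kappa\le e^3/2$.

For the converse take $\delta=(\eta/\kappa)^{1/\kappa}$ with $\eta\in(0,2/e)$, and put $A^2=2/(e\eta)$. Stirling's formula gives $\kappa\log(1+J(a)/\delta)\to(\log(A^2/a^2))_+$ as $\kappa\to0$, boundedly for $a$ bounded away from zero. Apply Theorem~\ref{thm:2}, let $\kappa\to0$ and then $\varepsilon\to0$:
\[
\limsup_{\kappa\to0}\ \kappa\log\frac1{\theta(\delta)}\le\int_1^A\log\frac{A^2}{a^2}\,\frac{da}{a^2}=\log A^2-2+\frac2A .
\]
Since $H_\kappa\ge\theta(\delta)/\delta$, we get $\liminf\log(H_\kappa^\kappa/\kappa)\ge3-\log2-2/A$. Let $\eta\to0$.
\end{proof}

\subsection{Random fields and Gaussian maxima}
We prove the left inequality in \eqref{main} with $\Z$ replaced by any countable abelian group $\G$, finite or not, and with $\theta$ defined by the probability in \eqref{K}. This covers random fields on $\Z^d$. For finite groups it yields a form of the Dudley--Fernique bound \cite{Fe} with the best constant.

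\begin{corollary}
If $W$ is a centered Gaussian process with variogram $\gamma$ on a finite abelian group $\G$, then
\[
E\max_{t\in\G}W_t\le\int_0^\infty-\log\Big(\frac1{|\G|}\sum_{h\in\G}e^{-a^2\gamma(h)/4}\Big)\frac{da}{a^2}.
\]
The right-hand side cannot be multiplied by a constant smaller than one.
\end{corollary}

\begin{proof}
We may assume $W_0=0$ and, after passing to a quotient group, $\gamma(h)>0$ for $h\ne0$. Apply the inequality to $\varepsilon W$. By \eqref{thetaB} and Jensen's inequality,
\[
\log(|\G|\theta)=\log\theta_\G\ge\varepsilon E\max_t W_t-\varepsilon^2\max_t\gamma(t)/2 .
\]
By the left inequality in \eqref{main}, $\log(|\G|\theta)$ is at most $\varepsilon$ times the stated integral taken over $(\varepsilon,\infty)$. Divide by $\varepsilon$ and let $\varepsilon\to0$. For iid standard normal variables the integral is at most $\sqrt{2\log|\G|}$, which is asymptotic to the expected maximum.
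\end{proof}

\section{Appendix: Proofs}

\subsection{An entropy inequality}
Let $f:\R^n\to(0,\infty)$ be such that $\log f$ is concave and smooth, with bounded derivatives of every positive order. For $y\in\R^n$ let $Q_y$ be the probability measure with density proportional to $f(z)e^{-|z-y|^2/2}$.

\begin{lemma}\label{lem:key}
Let $y_1,\ldots,y_k\in\R^n$, $\ell_i=dQ_{y_i}/dQ_0$ and $\ell=\sum_i\ell_i$. For every probability vector $\mu=(\mu_1,\ldots,\mu_k)$,
\begin{equation}\label{key}
\int\log\ell\,dQ_0+\sum_i\mu_i\int\log\frac{\ell}{\ell_i}\,dQ_{y_i}\ \ge\ 2\Ent(\mu)-\frac12\sum_i\mu_i|y_i|^2 .
\end{equation}
\end{lemma}

We shall bound the first term from below using a certain mutual information $J$, and the second using $-J$. The unknown $J$ then cancels.

\begin{proof}
{\em Step 1: the drift.}
Let $Z$ be a standard Brownian motion in $\R^n$. For $0\le s\le1$ put
\[
V(s,z)=\log Ef(z+Z_{1-s}),\qquad v=\nabla_zV .
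\]
Then $v$ and $\nabla^2V$ are bounded, and $\partial_sV+\frac12\Delta V+\frac12|v|^2=0$. Moreover,
\begin{equation}\label{hess}
0\preceq-(1-s)\nabla^2V(s,z)\preceq {\rm Id}.
\end{equation}
The left inequality is Pr\'ekopa's theorem that convolution preserves log-concavity. The right one holds because $V(s,z)+|z|^2/(2(1-s))$ is the logarithm of a Laplace transform, hence convex in $z$. By the definition of $Q_y$,
\begin{equation}\label{li}
\log\ell_i(z)=\ip{y_i}{z}-\tfrac12|y_i|^2-V(0,y_i)+V(0,0).
\end{equation}

The equation $d\xi_s=v(s,\xi_s)\,ds+dZ_s$, $\xi_0=y$, has a unique strong solution. By Girsanov's theorem its law has density $f(\xi_1)e^{-V(0,y)}$ relative to Brownian motion started at $y$. Thus $\xi_1$ has law $Q_y$. By It\^o's formula, $v(s,\xi_s)$ is a martingale and
\begin{equation}\label{value}
V(0,y)=E\log f(\xi_1)-\frac12\int_0^1E|v(s,\xi_s)|^2ds .
\end{equation}

{\em Step 2: filtering.}
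Choose an index $\tau$ with law $\mu$, independently of $Z$. Start $\xi$ at the random point $y=y_\tau$, and observe
\[
O_s=\xi_s-(1-s)y,\qquad\mathcal F_s=\sigma(O_r:r\le s).
\]
Then $O_0=0$, $O_1=\xi_1$, and $dO_s=u_s\,ds+dZ_s$, where
\[
u_s=y+g_s,\qquad g_s=v\big(s,O_s+(1-s)y\big).
\]
Put $\bar u_s=E(u_s\mid\mathcal F_s)$ and $\delta_s=u_s-\bar u_s$, and let $\pi$ be the conditional law of $\tau$ given $\mathcal F_1$. We use two standard facts about a signal with bounded drift observed in white noise \cite{KZZ,LS}. First, the innovation
\[
\widetilde Z_s=O_s-\int_0^s\bar u_r\,dr=Z_s+\int_0^s\delta_r\,dr
\]
is an $(\mathcal F_s)$-Brownian motion. Second, the mutual information between $\tau$ and the path $O$ is
\begin{equation}\label{J}
J:=\Ent(\mu)-E\Ent(\pi)=\frac12\int_0^1E|\delta_s|^2ds .
\end{equation}

Now solve $d\eta_s=v(s,\eta_s)\,ds+d\widetilde Z_s$, $\eta_0=0$, and put $g'_s=v(s,\eta_s)$. By Step 1, $\eta$ is $(\mathcal F_s)$-adapted, $\eta_1$ has law $Q_0$, and $g'$ is an $(\mathcal F_s)$-martingale. Since $y$ is independent of $Z$,
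\begin{equation}\label{split}
E\ip{y}{\eta_1}=\int_0^1E\ip{y}{\delta_s}\,ds+\int_0^1E\ip{y}{g'_s}\,ds .
\end{equation}

{\em Step 3: the first integral in \eqref{split}.}
Given $\mathcal F_s$, let $\tilde y$ be an independent copy of $y$, with corresponding $\tilde g_s$ and $\tilde u_s$. By \eqref{hess}, $g_s-\tilde g_s=-M(y-\tilde y)$ for a symmetric matrix $M$ with $0\preceq M\preceq{\rm Id}$. Consequently,
\[
E\ip{g_s}{\delta_s}=\tfrac12E\ip{g_s-\tilde g_s}{u_s-\tilde u_s}
=-\tfrac12E\ip{M(y-\tilde y)}{({\rm Id}-M)(y-\tilde y)}\le0 .
\]
Also $E|\delta_s|^2=E\ip{y+g_s}{\delta_s}$. Together with \eqref{J}, this gives
\begin{equation}\label{first}
\int_0^1E\ip{y}{\delta_s}\,ds\ge2J .
\end{equation}

{\em Step 4: the second integral in \eqref{split}.}
We have $g'_1=\nabla\log f(\eta_1)$ and $\xi_1-\eta_1=\int_0^1(\bar u_s-g'_s)\,ds$. Concavity of $\log f$ and the martingale property of $g'$ give
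\[
E\log f(\xi_1)-E\log f(\eta_1)\le E\ip{g'_1}{\xi_1-\eta_1}=\int_0^1E\ip{g'_s}{y+g_s-g'_s}\,ds .
\]
Apply \eqref{value} to $\xi$, conditionally on $\tau$, and to $\eta$. Subtracting,
\begin{equation}\label{second}
EV(0,y)-V(0,0)\le\int_0^1E\Big[\ip{g'_s}{y}-\tfrac12|g_s-g'_s|^2\Big]ds\le\int_0^1E\ip{y}{g'_s}\,ds .
\end{equation}

{\em Step 5: conclusion.}
Relations \eqref{li}, \eqref{split}, \eqref{first} and \eqref{second} yield
\[
E\log\ell_\tau(\eta_1)\ge2J-\tfrac12E|y|^2 .
\]
Jensen's inequality gives $\log\ell(z)\ge\sum_i\pi_i\log\ell_i(z)+\Ent(\pi)$ for every $z$. Both $\eta_1$ and $\xi_1$ are $\mathcal F_1$-measurable. Taking $z=\eta_1$ and expectations,
\[
\int\log\ell\,dQ_0\ge2J-\tfrac12E|y|^2+\Ent(\mu)-J .
\]
Taking $z=\xi_1$ instead,
\[
\sum_i\mu_i\int\log\frac\ell{\ell_i}\,dQ_{y_i}=E\log\frac{\ell(\xi_1)}{\ell_\tau(\xi_1)}\ge\Ent(\mu)-J .
\]
The sum of the last two inequalities is \eqref{key}.
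\end{proof}

\subsection{Proof of Theorem~\ref{thm:1}}
For the right inequality let $N(x)=\#\{1\le t\le n:L_t>x\}$. Then $\int_0^\infty EN(x)\,dx=n$ and $\int_0^\infty P(N(x)\ge1)\,dx=\theta_n$. By \eqref{tc}, $\int_0^\infty EN(x)^2dx=\sum_{s,t=1}^n\rho(s-t)$. The Cauchy--Schwarz inequality gives $n^2\le\theta_n\,n\sum_h\rho(h)$. Let $n\to\infty$.

We prove the left inequality on a countable abelian group $\G$. We may assume $\theta>0$. Then $\gamma(h)>0$ for $h\ne0$, so the $L_t$ are almost surely distinct.

{\em Step 1: an integral formula.}
Let $K_t=\{L_s<L_t\text{ for all }s\ne t\}$, so that $\theta=P(K_0)$. For $\beta\ge1$ put
\[
R_\beta=\Big(\sum_tL_t^\beta\Big)^{1/\beta}\in[1,\infty],\qquad G(\beta)=E[R_\beta;K_0].
\]
By \eqref{tc}, $G(1)=\sum_tP(K_{-t})\le1$. In particular $R_1<\infty$ almost surely on $K_0$, and $G(\beta)$ decreases to $\theta$ as $\beta\to\infty$.

For $\beta>1$ let $p_t=L_t^\beta/R_\beta^\beta$, and let $f_\beta=R_\beta^{1-\beta}$. On $\{R_\beta=\infty\}$ every expression containing the factor $f_\beta$ is read as zero. On $\{R_\beta<\infty\}$ exactly one of the events $K_t$ occurs, almost surely. Since $R_\beta p_t=L_t(L_t/R_\beta)^{\beta-1}$, formula \eqref{tc} gives, for measurable $\psi\ge0$,
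\begin{equation}\label{mt}
E\Big[R_\beta\sum_tp_t\psi(p_t);K_0\Big]=\sum_tE[f_\beta\psi(p_0);K_{-t}]=E[f_\beta\psi(p_0)].
\end{equation}
Taking $\psi=1$ shows that $G(\beta)=Ef_\beta$. Define
\[
dQ=\frac{f_\beta}{G(\beta)}\,dP,\qquad S(\beta)=E_Q\log(1/p_0).
\]
On $K_0$ we have $\partial_\beta R_\beta=-\beta^{-2}R_\beta\sum_tp_t\log(1/p_t)$. By Tonelli's theorem and \eqref{mt}, $G$ is absolutely continuous, with $G'(\beta)=-\beta^{-2}G(\beta)S(\beta)$ almost everywhere. Hence
\begin{equation}\label{thermo}
\log\frac1\theta\ge\log\frac{G(1)}{\theta}=\int_1^\infty S(\beta)\,\frac{d\beta}{\beta^2}.
\end{equation}

{\em Step 2: $S(\beta)\ge F(\beta^2)$.}
Fix $\beta>1$ and put $dQ^t=L_t^\beta\,dQ$. By \eqref{tc}, $E[L_t^\beta f_\beta\psi(p_t)]=E[f_\beta\psi(p_0)]$. Thus $Q^t$ is a probability measure, and
\begin{equation}\label{homog}
E_{Q^t}\log(1/p_t)=S(\beta)\qquad\text{for every }t\in\G .
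\end{equation}

Let $\mu$ be a probability vector on a finite set $B\subset\G$, and let $T\supset B\cup\{0\}$ be finite. Write $W_t=\ip{x_t}{z}$ for $t\in T$, where $z$ is a standard normal vector and $|x_t|^2=\gamma(t)$. The function
\[
f_T(z)=\Big(\sum_{t\in T}e^{\beta\ip{x_t}{z}-\beta\gamma(t)/2}\Big)^{(1-\beta)/\beta}
\]
satisfies the assumptions of Lemma~\ref{lem:key}, because $\beta>1$. Apply the lemma with $y_t=\beta x_t$, $t\in B$. The likelihood ratios are $\ell_t=L_t^\beta\,Ef_T/E[L_t^\beta f_T]$.

As $T\uparrow\G$, we have $1\ge f_T\downarrow f_\beta$, so $Ef_T/E[L_t^\beta f_T]\to1$. All integrands in \eqref{key}, written relative to $P$, are bounded by a constant times $(1+\sum_{t\in B}L_t^\beta)(1+\sum_{t\in B}|W_t|)$. Dominated convergence gives
\[
E_Q\log\sum_{s\in B}L_s^\beta+\sum_{t\in B}\mu_t\,E_{Q^t}\log\frac{\sum_{s\in B}L_s^\beta}{L_t^\beta}\ \ge\ 2\Ent(\mu)-\frac{\beta^2}2\sum_{t\in B}\mu_t\gamma(t).
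\]
Now $\sum_{s\in B}L_s^\beta\le R_\beta^\beta$ and $L_0=1$. By \eqref{homog}, each of the two terms on the left is therefore at most $S(\beta)$. Choosing $\mu_t$ proportional to $e^{-\beta^2\gamma(t)/4}$, we obtain
\[
S(\beta)\ge\Ent(\mu)-\frac{\beta^2}4\sum_{t\in B}\mu_t\gamma(t)=\log\sum_{t\in B}e^{-\beta^2\gamma(t)/4}.
\]
Let $B\uparrow\G$ and insert the result in \eqref{thermo}.\qed

\subsection{Proof of Theorem~\ref{thm:2}}
We need two lemmas. The first is a known variant of Kahane's inequality \cite{Ka}; see \cite{DH,Mo}.

\begin{lemma}\label{lem:comp}
Let $W,W'$ be centered Gaussian vectors indexed by a finite set, with $\var(W'_s-W'_t)\le\var(W_s-W_t)$ for all $s,t$. Then
\[
E\max_te^{W'_t-\var(W'_t)/2}\le E\max_te^{W_t-\var(W_t)/2}.
\]
\end{lemma}

\begin{proof}
Take $W,W'$ independent, with covariance matrices $C,C'$. Let $U(r)$ be the vector of mean-one exponentials of $\sqrt rW+\sqrt{1-r}\,W'$, and let $N$ be the $\ell^\beta$ norm, $\beta>1$. Gaussian integration by parts gives
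\[
\frac d{dr}EN(U)=\frac12\sum_{s,t}(C-C')_{st}\,E[U_sU_t\,\partial_s\partial_tN(U)].
\]
By homogeneity, $\sum_tU_t\,\partial_s\partial_tN(U)=0$. So $(C-C')_{st}$ may be replaced by $\frac12[\var(W'_s-W'_t)-\var(W_s-W_t)]$, which is non-positive and vanishes for $s=t$. Since $\partial_s\partial_tN\le0$ for $s\ne t$, the derivative is non-negative. Let $\beta\to\infty$.
\end{proof}

For iid standard normal $N_1,\ldots,N_k$ and $\sigma=\sqrt{v/2}$, $v\ge0$, put
\[
s(k,v)=\frac1k\,E\max_{i\le k}e^{\sigma N_i-\sigma^2/2}=P\Big(N_1+\sigma>\max_{2\le i\le k}N_i\Big).
\]
This is increasing in $v$ and at least $1/k$.

\begin{lemma}\label{lem:simplex}
For $\omega\in(0,1)$ there are $c>0$ and $k_0$ such that, for all $k\ge k_0$ and $v\ge0$,
\[
-\log s(k,v)\le\big(\sqrt{\log k}-\omega\sqrt v/2\big)_+^2+k^{-c}.
\]
\end{lemma}

\begin{proof}
Write $\lambda=\log k$, $\sigma=w\sqrt{2\lambda}$ and $w_1=(1+1/\omega)/2>1$. The first term on the right is $\lambda(1-\omega w)_+^2$.

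Suppose $w\ge w_1$, and put $x=\sqrt{2\lambda}\,(1+w_1)/2$. Then
\[
1-s(k,v)\le P(N_1+\sigma\le x)+kP(N_1>x)\le2k^{-(w_1-1)^2/4},
\]
which proves the claim in this case.

Suppose $w<w_1$. Put $w'=\min(w,1)$ and $\eta=(1-\omega)^2/8$. For large $k$ we have $E\max_iN_i\ge(1-\eta)\sqrt{2\lambda}$. Monotonicity in $v$ and Jensen's inequality give
\[
-\log s(k,v)\le\lambda\big[(1-w')^2+2\eta w'\big].
\]
If $w\le1$, then $(1-\omega w)^2-(1-w)^2\ge(1-\omega)^2w\ge2\eta w$. If $1\le w<w_1$, then $(1-\omega w)^2\ge(1-\omega)^2/4=2\eta$. In both cases the bracket is at most $(1-\omega w)^2$.
\end{proof}

Now let $\gamma$ be non-decreasing on $\{0,1,2,\ldots\}$. Fix $q>1$ with $q\le1+\varepsilon$ and $q^{-2}\ge1-\varepsilon$. Below, $C_1,C_2,C_3$ are positive constants depending only on $q$.

{\em Step 1: a tree in $\Z$.}
Let $k_j=2^j$, $\lambda_j=\log k_j$ and $m_j=\lambda_1+\cdots+\lambda_j$, with $m_0=0$. Start from $T_0=\{0\}$ and $n_0=1$, and put
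\[
d_j=\lceil n_{j-1}/j^2\rceil,\qquad n_j=k_j(n_{j-1}+d_j),\qquad T_j=\bigcup_{i=0}^{k_j-1}\big(T_{j-1}+i(n_{j-1}+d_j)\big).
\]
Then $T_j\subset[0,n_j)$ and $|T_j|=e^{m_j}$. Points in different copies of $T_{j-1}$ are at distance at least $d_j$. Furthermore,
\[
\frac{n_j}{|T_j|}\le\prod_{i\ge1}\Big(1+\frac1{i^2}+\frac1{n_{i-1}}\Big)\le C_1,\qquad
\log d_j\ge m_{j-1}-2\log j\ge\frac{m_j}q-C_2 ,
\]
where the last inequality holds because $m_j=\frac12 j(j+1)\log2$.

{\em Step 2: a smaller variogram.}
For $x\ge0$ define
\[
\varphi(x)=\sup_{u\ge q^{-2}}\frac4u\Big(\frac xq-C_2-F(u)\Big)_+ .
\]
This function is finite, convex and non-decreasing, and $\varphi(0)=0$. Monotonicity of $\gamma$ gives $F(u)\ge\log d_j-u\gamma(d_j)/4$. Hence $\varphi(m_j)\le\gamma(d_j)$. Put $v_j=\varphi(m_j)-\varphi(m_{j-1})$.

Fix $n$. For each $j\le n$, attach a centered normal variable with variance $v_j/2$ to each copy of $T_{j-1}$ in $T_n$, all independent. For $t\in T_n$ let $W'_t$ be the sum of the $n$ variables attached to the copies containing $t$. If the smallest copy containing both $s$ and $t\ne s$ is a copy of $T_j$, then
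\[
\var(W'_s-W'_t)=\varphi(m_j)\le\gamma(d_j)\le\gamma(s-t).
\]
Descend the tree, always choosing the child that carries the largest variable. By independence and Lemma~\ref{lem:comp},
\[
\theta_{T_n}\ge E\max_{t\in T_n}e^{W'_t-\var(W'_t)/2}\ge\prod_{j\le n}k_j\,s(k_j,v_j).
\]
The set $T_n$ lies in an interval of length at most $C_1|T_n|$. Letting $n\to\infty$, we obtain $\theta\ge C_1^{-1}\prod_{j\ge1}s(k_j,v_j)$.

{\em Step 3: summation.}
Apply Lemma~\ref{lem:simplex} with $\omega=q^{-1/2}$, and use $s(k,v)\ge1/k$ for the finitely many $k_j<k_0$. With \eqref{int} this gives
\[
\log\frac1\theta\le C_3+\int_1^\infty\sum_{j\ge1}\Big(\lambda_j-\frac{a^2v_j}{4q}\Big)_+\frac{da}{a^2}.
\]
By convexity of $\varphi$, the ratio $v_j/\lambda_j$ is non-decreasing. So the positive terms in the sum come first, and the sum equals
\[
\sup_{j\ge0}\Big(m_j-\frac{a^2\varphi(m_j)}{4q}\Big)\le q\big(C_2+F(a^2/q^2)\big).
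\]
The inequality follows by taking $u=a^2/q^2$ in the definition of $\varphi$. We conclude that
\[
\log(1/\theta)\le C_3+qC_2+q\,I(\gamma/q^2)\le C_3+qC_2+(1+\varepsilon)I\big((1-\varepsilon)\gamma\big).
\]
The lower bound is part of Theorem~\ref{thm:1}.\qed

\end{document}
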